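# An Exact Semidefinite Optimization Approach to Quadratic Fractional Optimization with a Generic Strictly Convex Constraint in Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a ratio of two quadratic functions over a compact set defined by one polynomial inequality with positive definite Hessian. For almost every such constraint in three variables, of any degree at least four, we prove that a single semidefinite relaxation is exact for all quadratic numerators and all positive quadratic denominators. The relaxation is a moment relaxation whose order depends only on the constraint. Three is the largest dimension in which this holds. In each dimension $n\ge4$ and each even degree $d\ge 8$, there is a nonempty open set of constraints for which no order is exact for all ratios.

**Keywords:** Quadratic fractional optimization, Semidefinite optimization relaxation, Moment hierarchy, Sums of squares.

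**2000 Mathematics subject classification:** 90C32, 90C22, 90C26, 14P10.

## 1. Introduction

Ratios of quadratic functions occur in estimation, signal processing and portfolio selection. A standard instance is regularized Total Least Squares (TLS),

$$\min\ \frac{\|Av-b\|^2}{1+\|v\|^2}\qquad\text{subject to}\qquad \|Lv\|^2\le\beta .$$

Although the objective is nonconvex, Beck and Teboulle [2] solved problems of this kind by semidefinite optimization (SDO). Salahi and Fallahi [12] used the Charnes–Cooper transformation to obtain an exact SDO relaxation for a strictly convex quadratic constraint, and asked whether weaker conditions suffice. Nguyen, Sheu and Xia [10] treated two-sided quadratic constraints. These results all require the constraint to be quadratic.

Here we keep strict convexity and allow any degree. Call a polynomial $g$ *admissible* if $\nabla^2g\succ0$ on $\mathbb R^n$ and $K=\{g\le0\}$ is compact with nonempty interior. We consider

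$$\min\ \frac{f_1(v)}{f_2(v)}\qquad\text{subject to}\qquad g(v)\le0,\tag{QFO}$$

where $f_1,f_2$ have degree at most two and $f_2>0$ on $K$.

The moment hierarchy [7, 8] approximates (QFO) by SDO problems of increasing order. Nie [11] proved finite convergence under standard optimality conditions, with an order that depends on the objective. We ask for one order that serves every objective, degenerate ones included, as the first order does for an ellipsoid.

Exact relaxations that are independent of the objective are known for linear objectives under curvature conditions [5], for quadratic objectives on polytopes of dimension at most three [1], and on compact curves [14]. On compact nonsingular surfaces every nonnegative polynomial is a sum of squares, but without degree bounds [13]. For quadratic objectives, squares of linear forms suffice only on varieties of minimal degree [3]. For quartic objectives, even the ball in $\mathbb R^3$ has no exact SDO formulation [15].

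We prove the following.

* For $n=3$, one order is exact for all ratios whenever $g$ satisfies three general position conditions (Theorem 4.1). These conditions hold for almost all admissible $g$ of each degree $d\geq 4$ (Theorem 4.2).
* For $n\ge4$ and even $d\ge8$, no order is exact for all ratios on a nonempty open set of admissible $g$ of degree $d$ (Theorem 5.1).

The idea of obtaining degree bounds from certificates with infinitesimal coefficients is due to Scheiderer [14]. Lemma 3.2 adapts his and Marshall's local–global arguments [9, 13], and the rescaling in Section 5 follows [15]. The main new point is the analysis of extreme nonnegative quadratics that converge to a double plane.

Section 2 homogenizes (QFO), and Section 3 develops local certificates. Section 4 proves exactness, and Section 5 treats higher dimensions.

## 2. Homogenization

Put $\nu=-g$ and $X=\partial K$. Let $P(K)$ be the cone of polynomials of degree at most two that are nonnegative on $K$. For $2D\ge\deg g$, let

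$$M_D=\{\sigma_0+\sigma_1\nu:\ \sigma_0,\sigma_1\text{ sums of squares},\ \deg\sigma_0\le2D,\ \deg(\sigma_1\nu)\le2D\}.$$

The Charnes–Cooper transformation replaces $v\in K$ by the functional $\Lambda(p)=p(v)/f_2(v)$. Allowing every linear functional on the polynomials of degree at most $2D$ gives the relaxation

$$\min\ \Lambda(f_1),\qquad \Lambda(f_2)=1,\qquad \Lambda\ge0\ \text{ on }M_D.\tag{2.1}$$

The last constraint is a pair of linear matrix inequalities. The dual problem is

$$\max\ \alpha,\qquad f_1-\alpha f_2\in M_D.\tag{2.2}$$

For quadratic $g$ and $D=1$, this is the primal–dual pair of [12]. We call (2.1) *exact* if its optimal value equals that of (QFO).

**Theorem 2.1.** *For admissible $g$ and fixed $D$, the following are equivalent:*

*(a) $P(K)\subset M_D$;*

*(b) (2.1) is exact for all $f_1,f_2$;*

*(c) (2.1) is exact for all TLS objectives.*

*In this case (2.1) and (2.2) attain their common value. If (QFO) has a unique minimizer, it equals $\Lambda(v)/\Lambda(1)$ for every optimal $\Lambda$.*

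*Proof.* Assume (a), and let $\alpha$ be the value of (QFO). Then $\alpha$ is feasible for (2.2), and a minimizer of (QFO) gives a feasible point of (2.1) with value $\alpha$. Weak duality gives (b) and attainment.

A feasible $\Lambda$ is nonnegative on $P(K)$. On quadratics it is therefore a positive combination of evaluations at points of $K$. If $\Lambda$ is optimal, these points are minimizers, which proves the last assertion.

Clearly (b) implies (c). Assume (c), and let $f\in P(K)$ and $f_2=1+\|v\|^2$. For large $\gamma$, the polynomial $f_1=f+\gamma f_2$ has the form $\|Av-b\|^2$, and the optimal value $\alpha$ is at least $\gamma$. Normalized integration over $K$ is strictly feasible for (2.1), so (2.2) attains $\alpha$. Hence $f=(f_1-\alpha f_2)+(\alpha-\gamma)f_2\in M_D$. □

## 3. Local Certificates

We use three classical results.

* A nonnegative polynomial of degree at most four in two variables is a sum of squares [6].
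* Every polynomial that is positive on $K$ lies in some $M_D$ [17].
* Consequently, every symmetric polynomial matrix that is positive definite on $K$ equals $S_0+\nu S_1$, where $S_0,S_1$ are matrix sums of squares [16].

In this section and in the proof of Theorem 4.1, we take $n=3$ and work with sequences. The index is suppressed, relations are meant for all large indices, and a bar denotes the limit. We pass to subsequences finitely many times without comment. Neighbourhoods and the constants $c,C,\varepsilon$ do not depend on the index.

Let $B$ be the ring of convergent real sequences. Thus $B[v]$ consists of the convergent sequences of polynomials of bounded degree. Let $\mathcal M$ be the set of those sequences that stay in a single $M_D$.

Let $\mathcal O_p$ be the ring of sequences of real analytic functions that converge uniformly on a complex neighbourhood of $p$. The implicit function theorem and the Weierstrass theorems hold in $\mathcal O_p$. A symmetric matrix over $\mathcal O_p$ whose limit is positive definite at $p$ has a square root over $\mathcal O_p$.

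A vector $r$ over $\mathcal O_p$ is *primary* if $\bar r(p)=0$ and the ideal $(\bar r)$ has finite codimension in the ring of convergent power series at $p$.

**Lemma 3.1.** *Let $r$ be primary at $p$, and let the polynomials $e_1,\dots,e_s$ form a basis modulo $(\bar r)$. Then*

$$\mathcal O_p=\textstyle\sum_iBe_i+(r),$$

*and $(r)$ contains monic polynomials $P_j\in B[v_j]$ with $\bar P_j=(v_j-p_j)^s$. Let $\mathfrak b_p\subset B[v]$ be the ideal generated by the $P_j$. Then $B[v]/\mathfrak b_p^N\cong\mathcal O_p/\mathfrak b_p^N\mathcal O_p$ for every $N$, and the ideals belonging to distinct points are comaximal.*

*Proof.* Take $p=0$, and consider the Banach algebra of power series with norm $\sum|a_\alpha|t^{|\alpha|}$. The ideal $(\bar r)$ contains all monomials of some degree. So for small $t$ the map $(c,b)\mapsto\sum c_ie_i+b\cdot\bar r$ is onto and has a bounded right inverse. A Neumann series gives convergent right inverses when $\bar r$ is replaced by $r$. This proves the first claim.

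Write $v_je_i\equiv\sum_l c_{il}e_l$ modulo $(r)$. The characteristic polynomial $P_j$ of $(c_{il})$ lies in $(r)$, and $(\bar c_{il})$ is nilpotent.

The first claim, applied to generators of $\mathfrak b_p^N$, gives surjectivity. For injectivity, expand a polynomial uniquely as $\sum_\beta c_\beta(v)P^\beta$, with $c_\beta$ of degree less than $s$ in each variable. All complex zeros of $\mathfrak b_p$ tend to $p$. Hence membership in $\mathfrak b_p^N\mathcal O_p$ forces $c_\beta=0$ for $|\beta|<N$.

Finally, for distinct points, the resultant of the two polynomials $P_j$ is a unit of $B$ for some $j$. □

We say that $G$ has a *certificate* at $p\in X$ if

$$G=|r|^2+|s|^2\nu\quad\text{in }\mathcal O_p,\qquad r\text{ primary}.\tag{3.1}$$

Suppose that $G|_X=|r|^2$ with $r$ primary on $X$, and that $\bar G$ has positive inward derivative at $p$. Then $G=|r|^2+\nu^2+(\sigma-\nu)\nu$ with $\bar\sigma(p)>0$, so $G$ has a certificate.

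The next lemma glues certificates.

**Lemma 3.2.** *Let $G\in B[v]$. Suppose that $\bar G\ge0$ on $K$, that its zero set $Z$ in $K$ is a finite subset of $X$, and that $G$ has a certificate at each point of $Z$. Then $G\in\mathcal M$.*

*Proof.* Let $P$ be a vector of generators of $\mathfrak b=\prod_{p\in Z}\mathfrak b_p$. Then $\bar P$ vanishes exactly on $Z$. At each $p\in Z$ the entries of $P$ lie in $(r)$. So for small $\varepsilon>0$ we have $|r|^2-\varepsilon|P|^2=|r'|^2$ in $\mathcal O_p$.

By Lemma 3.1 and the Chinese remainder theorem, there are polynomial vectors $\tilde r,\tilde s$ congruent to $r',s$ modulo $\mathfrak b_p^3$ at every $p\in Z$. Put $S=|\tilde r|^2+|\tilde s|^2\nu$. Then $G-S-\varepsilon|P|^2\in\mathfrak b^3$. Hence $G-S=P^TA_0P$, where $\bar A_0\succ0$ on a neighbourhood $W$ of $Z$.

Let $\chi=(1-\varepsilon'|P|^2)^N$, where $\varepsilon'>0$ and $\varepsilon'|\bar P|^2<1$ on $K$. Then $G-\chi^2S=P^TAP$ for the polynomial matrix

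$$A=A_0+\frac{1-\chi^2}{|P|^2}\,S\,I+N'\big(|P|^2I-PP^T\big).$$

On $K$ we have $\bar A\succeq\bar A_0$. For large $N$ we have $\bar G-\bar\chi^2\bar S>0$ on $K\setminus W$. If $N'$ is then taken large, $\bar A\succ0$ on all of $K$.

By [16], $P^T(\bar A-\varepsilon''I)P\in\mathcal M$ for small $\varepsilon''>0$. The coefficients of $A-\bar A$ tend to zero, and $C\pm v^\alpha\in\mathcal M$ for each monomial $v^\alpha$ and large $C$. Moreover,

$$2C(P_i^2+P_j^2)\pm4v^\alpha P_iP_j=(C\pm v^\alpha)(P_i+P_j)^2+(C\mp v^\alpha)(P_i-P_j)^2 .$$

Therefore $P^T(\varepsilon''I+A-\bar A)P\in\mathcal M$, and so $G\in\mathcal M$. □

We now turn to functions of two variables. Consider a single nonnegative analytic function $\varphi$ with an isolated zero $z$ at which its Hessian is nonzero. In suitable coordinates, $\varphi=\xi^2+\theta^{2m}$. We call $m$ the *length* of the zero. It is the codimension of the ideal

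$$I_z=(\xi,\theta^m)=\{\rho:\ \rho^2\le C\varphi\text{ near }z\text{ for some }C\}.$$

All other zeros are assigned infinite length.

**Lemma 3.3.** *Let $\varphi\in\mathcal O_0$ be a nonnegative function of two variables with $\bar\varphi(0)=0$.*

*(i) If $\bar\varphi$ has nonzero Hessian at $0$, then $\varphi=\xi^2+\gamma(\theta)$ in suitable convergent coordinates.*

*(ii) If $\varphi=\xi^2+\kappa\psi(\xi,\theta)$ with $\psi\in\mathcal O_0$ and $0<\kappa\to0$, then*

$$\varphi=(1+\kappa a)\big(\xi+\kappa e(\theta)\big)^2+\kappa\gamma(\theta),\qquad a,e,\gamma\in\mathcal O_0,\quad\bar\gamma=\bar\psi(0,\cdot).$$

*In either case, suppose that $\bar\gamma$ vanishes to finite order at $0$. This order is an even number $2m$, and $\gamma=\omega|T|^2$, where $\bar\omega(0)>0$ and $T$ is a monic complex polynomial with $\bar T=\theta^m$. The total length of the zeros of $\varphi$ near $0$ is the number of real roots of $T$, counted with multiplicity.*

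*Proof.* Part (i) is the Morse lemma with parameters. For (ii), solve $2e=\psi_\xi(-\kappa e,\theta)$ and expand $\varphi$ about the critical curve $\xi=-\kappa e$.

In both cases $\gamma\ge0$. Its Weierstrass polynomial is therefore nonnegative on $\mathbb R$ and factors as $|T|^2$. □

**Lemma 3.4.** *Let $Q\ge0$ be a quartic polynomial in two variables, with positive definite leading form and nonzero Hessian at each real zero.*

*(i) If $Q$ has infinitely many real zeros, it is the square of a quadratic polynomial.*

*(ii) Otherwise its zeros have total length at most four. The conditions $\rho\in I_z$, completed by vanishing at suitable further points, are four independent conditions on quadratic polynomials $\rho$. Their solution space has a basis $\rho_1,\rho_2$ with coprime leading forms. If the total length is four, the basis can be chosen so that $Q=\rho_1^2+\rho_2^2$.*

*Proof.* By Hilbert's theorem, $Q$ is a sum of squares of quadratics. In case (i) these quadratics have a common factor with infinitely many real zeros. The factor is not linear, because $Q$ is coercive. This proves (i).

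In case (ii), let $Z$ be the finite scheme defined by the ideals $I_z$. The quadratics just mentioned contain $Z$. If $Z$ is nonempty, they are not all proportional, since a square with nonzero Hessian at a zero vanishes on a curve.

We have $Q\in I_z^2$, and $Q$ has degree four on every real line. So each line meets $Z$ in length at most two. If $Z$ has length less than four, add points while preserving this property.

Two independent conics through $Z$ cannot share a line, for that line would contain all of $Z$ except a part of length at most one. By Bézout's theorem, $Z$ has length four and is the complete intersection of any two such conics. In particular, they have no common zero at infinity. A third independent conic would allow us to impose a fifth common zero. So the solution space has dimension two, and the last assertion follows by diagonalization. □

Next let $\varphi\in\mathcal O_0$ be a nonnegative function of $x\in\mathbb R^2$ such that

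$$\bar\varphi=(\text{a positive definite quartic form})+O(|x|^5).\tag{3.2}$$

Choose a *centre* that minimizes $\max_{|\alpha|\le3}|\partial^\alpha\varphi(x)|^{1/(4-|\alpha|)}$ on a small closed disc, and let $\delta$ be the minimum. Both the centre and $\delta$ tend to zero. Translate the centre to the origin. If $\delta>0$, then

$$\Phi(u)=\delta^{-4}\varphi(\delta u)\longrightarrow Q(u)\tag{3.3}$$

locally uniformly on $\mathbb C^2$, where $Q\geq 0$ is a quartic polynomial with the leading form in (3.2).

By the choice of centre, $Q$ has no zero of order four. Thus Lemma 3.4 applies to $Q$. Taylor's formula also gives constants $R,\varepsilon,c>0$ such that

$$\Phi(u)\ge c|u|^4\qquad\text{for }R\le|u|\le\varepsilon/\delta.\tag{3.4}$$

**Lemma 3.5.** *Let $\varphi\ge0$ satisfy (3.2). Suppose that $\varphi$ vanishes to order four at the origin, or that (3.3) holds for some $\delta\to0$ and some $Q$ as in Lemma 3.4(ii). Then $\varphi$ is the squared norm of a primary vector.*

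*Proof.* We first find a pair $r$ of quadratic polynomials in $B[x]$ such that $\bar r_1,\bar r_2$ are coprime quadratic forms and $\varphi\ge c|r|^2$. In the first case take $r=(x_1^2,x_2^2)$.

In the second case, Lemma 3.3 gives $\Phi=\xi^2+\omega|T|^2$ near each zero of $Q$. Impose the conditions $\rho\in(\xi,\operatorname{Re}T)$ on a quadratic polynomial $\rho$, together with the extra point conditions of Lemma 3.4. These four conditions converge to independent ones. Their solution space therefore has a basis $\rho=(\rho_1,\rho_2)$ converging to the basis in that lemma.

We have $|\rho|^2\le C\Phi$ near the zeros of $Q$, hence on compact sets, and by (3.4) on the whole range. Put $r(x)=\delta^2\rho(x/\delta)$.

A basis modulo $(\bar r)$ consists of $1,x_1,x_2$ and one quadratic form. Applying Lemma 3.1 twice gives

$$\varphi=\tilde Q+r^TEr,\qquad\tilde Q\in B[x],\quad\deg\tilde Q\le4,\quad\bar E(0)=0 .$$

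On a small disc, $\tilde Q-\frac c2|r|^2\ge\frac c4|r|^2$. The limit of the left side is a positive definite form, so the left side is also positive outside the disc. By Hilbert's theorem it is a sum of squares of quadratics, whose coefficients are necessarily bounded.

What remains of $\varphi$ is $r^T(\frac c2I+E)r$, which is the squared norm of a primary vector. □

## 4. SDO Relaxation

Call a quadratic polynomial *semidefinite* if it is nonnegative on the whole space. For admissible $g$ in three variables, consider the following conditions.

* **(G1)** $X$ contains no ellipse.
* **(G2)** Every $f\in P(K)$ that is not semidefinite has finitely many zeros on $X$. At each of them, the lowest Taylor term of $f|_X$ is either quadratic, or a quartic form with no repeated complex factor.
* **(G3)** No complex line meets the surface $g=0$ at a point of $X$ with multiplicity five or more.

Near a point of $X$ we can choose affine coordinates $(x,y)\in\mathbb R^2\times\mathbb R$ in which $K$ is given by

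$$y\ge h(x)=|x|^2+F_3(x)+F_4(x)+\cdots,\tag{4.1}$$

where $F_j$ is a form of degree $j$. After a shear $x\mapsto x+ay$, the form $F_3$ is harmonic. Condition (G3) says that $|x|^2$ does not divide $F_4$ when $F_3=0$. We will also use the fact that $|x|^2$ divides no nonzero harmonic form.

We now come to the main result.

**Theorem 4.1.** *Let $g$ be an admissible polynomial in three variables satisfying (G1)–(G3). Then there is $D$, depending only on $g$, such that (2.1) is exact for all $f_1,f_2$.*

*Proof.* Every element of the pointed cone $P(K)$ is a sum of extreme elements, and semidefinite quadratics are sums of squares. If the theorem fails, Theorem 2.1 therefore gives a convergent sequence $f$ of extreme, non-semidefinite elements of norm one, no subsequence of which lies in $\mathcal M$. We show that this is impossible.

A member of $P(K)$ whose gradient vanishes at one of its zeros in $K$ is nonnegative on a half-space through that zero. It is then semidefinite. So all zeros of $f$ in $K$ lie on $X$, and the inward derivative is positive at each of them. Furthermore,

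$$\text{the zeros of }f|_X\text{ have total length at least four.}\tag{4.2}$$

Otherwise some nonzero affine function $\ell$ would satisfy $\ell|_X\in I_z$ at every zero $z$. A positive multiple of $\ell^2$ would then lie below $f$ on $K$, contradicting extremality.

We distinguish four cases according to the limit $\bar f$.

**Case 1: $\bar f$ is not semidefinite.** By (G2), $\bar f$ has finitely many zeros. They lie on $X$ and have positive inward derivative.

At a zero of order two, Lemma 3.3 writes $f|_X$ as the squared norm of a primary vector. At a zero of order four, the leading form is positive definite and is not a square. So Lemma 3.4(i) cannot occur, and Lemma 3.5 gives the same conclusion.

Thus $f$ has a certificate at every zero of $\bar f$, and $f\in\mathcal M$ by Lemma 3.2.

**Case 2: $\bar f$ is semidefinite and its zero set is not a plane meeting $K$.** If $\bar f$ vanishes somewhere on $X$, its zero set is a point or a line. Since $X$ has positive curvature, $\bar f|_X$ has at most two zeros of length one, or a single zero of length two. By Lemma 3.3, this contradicts (4.2).

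**Case 3: $\bar f=y^2$, where the plane $y=0$ meets the interior of $K$.** Completing the square gives

$$f=\lambda^2+\kappa q(x).$$

Here $x\in\mathbb R^2$ denotes the remaining coordinates, $\lambda$ is affine with $\bar\lambda=y$, $0<\kappa\to0$, and $\bar q\ne0$.

The polynomial $\bar q$ is nonnegative on the section $K_0=K\cap\{y=0\}$. By (G1), it has finitely many zeros on the analytic curve $\partial K_0$. Apply Lemma 3.3(ii) on $X$, in local coordinates $(\lambda,\theta)$. Together with (4.2), it shows that $\bar q$ has at least eight zeros on $\partial K_0$, counted with multiplicity.

A nonzero semidefinite quadratic has at most four such zeros, so $\bar q$ is not semidefinite. Hence its zeros in $K_0$ lie on $\partial K_0$ and have positive inward derivative. At each such zero $p$, in coordinates $(\lambda,\theta,\nu)$, we obtain

$$f=(1+\kappa a)\rho_0^2+\kappa\big(|t|^2+\sigma\nu\big),\qquad\rho_0=\lambda+\kappa e,\qquad\bar\sigma(p)>0,$$

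where $t=\sqrt\omega\,(\operatorname{Re}T,\operatorname{Im}T)$. The vector $r=(\rho_0,t,\nu)$ is primary.

By Lemma 3.1, there is $E\in B[v]$ with $E-e\in(r)^2$ at every such $p$. Put $\rho=\lambda+\kappa E$ and

$$G=\frac{f-\rho^2}{\kappa}+C\rho^2=q-2\lambda E-\kappa E^2+C\rho^2\in B[v].$$

At $p$ we have

$$G\equiv(a+C)\rho_0^2+|t|^2+\nu^2+(\sigma-\nu)\nu\pmod{(r)^3}.$$

So for large $C$, $G$ has a certificate at $p$, and $\bar G>0$ on a punctured neighbourhood of $p$ in $K$.

On the rest of $K_0$ we have $\bar G=\bar q>0$. Increasing $C$ makes $\bar G$ positive on the rest of $K$. Lemma 3.2 gives $G\in\mathcal M$, and therefore $f=(1-C\kappa)\rho^2+\kappa G\in\mathcal M$.

**Case 4: $\bar f$ is a square whose zero plane is tangent to $K$ at $p$.** Now $p$ is the only zero of $\bar f$ in $K$, and $\varphi=f|_X$ satisfies (3.2). Take the centre and $\delta$ defined there, and choose convergent coordinates (4.1) at the centre. This changes the limit $Q$ in (3.3) only by a linear substitution.

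After dividing $f$ by its coefficient of $y^2$, we can write

$$f=\big(y+\ell(x)\big)^2+\kappa\big(y-|x|^2\big)+q(x).$$

Here $\ell$ is affine, $q$ is harmonic of degree at most two, and $\ell,\kappa,q$ tend to zero. Denote homogeneous parts by subscripts. The Taylor terms of $\varphi$ of degrees three and two are

$$2\ell_1|x|^2+(\kappa+2\ell_0)F_3=O(\delta),\qquad2\ell_0|x|^2+\ell_1^2+q_2=O(\delta^2).$$

Hence $\ell_1=O(\delta)$ and $\ell_0=O(\delta^2)$. We also have

$$f=\varphi+(y-h)^2+(y-h)\mu,\qquad\mu=2h+2\ell+\kappa,\tag{4.3}$$

and $\mu>0$ at the zeros of $f$.

For $\delta>0$, put $J(u)=\delta^{-2}(h+\ell)(\delta u)$. Then $\bar J$ is $|u|^2$ plus an affine function, and

$$Q=\bar J^2+\Psi_0,\qquad\Psi_0=\lim\delta^{-4}(\kappa F_3+q)(\delta u).$$

The polynomial $\Psi_0$ is harmonic.

*Case 4a: $\delta=0$, or $Q$ has finitely many zeros.* We claim that $\mu\ge0$ near the origin. If $\delta=0$, then $\ell=0$ and $\kappa=\mu(0)>0$, which proves the claim.

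Suppose that $\delta>0$. By (4.2), (3.4) and Lemma 3.3, the zeros of $Q$ have total length at least four. Lemma 3.4 gives $Q=|\rho_1+i\rho_2|^2$, where $\rho_1,\rho_2$ have coprime leading forms.

Put $\zeta=u_1+iu_2$, and write $\zeta^*$ for its conjugate. The leading form of $Q$ is $|\zeta|^4$. So, up to a translation, a conjugation and a unimodular factor,

$$\rho_1+i\rho_2=\zeta^2+\alpha\zeta^*+\beta .$$

If $\alpha=0$, then $Q$ has two zeros of length one or a zero of order four. Both are excluded, so $\alpha\neq0$.

The harmonic part of the cubic term of $Q$ is thus nonzero. It is unchanged by translations and equals $\lim\kappa F_3/\delta$. Hence $|\kappa|\ge c\delta$. At a zero of $f$ we have $0<\mu=\kappa+O(\delta^2)$, so $\kappa\ge c\delta$. Therefore

$$\mu\ge|x|^2-C\delta|x|-C\delta^2+c\delta>0,$$

as claimed.

Since $\bar\mu=2\bar h$ has positive definite Hessian, $\mu$ is a sum of squares by Lemma 3.3. By Lemma 3.5, $\varphi$ is the squared norm of a primary vector. Since $y-h$ is a positive unit times $\nu$, equation (4.3) is a certificate at $p$. Lemma 3.2 gives $f\in\mathcal M$.

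*Case 4b: $Q$ has infinitely many zeros.* By Lemma 3.4, $Q=J_1^2$, where $J_1$ has leading form $|u|^2$. The harmonic polynomial $\Psi_0=(J_1-\bar J)(J_1+\bar J)$ must then vanish. So $Q=\bar J^2$, and $\bar J=0$ is a circle $\Gamma$.

Fix a norm on cubic polynomials, and put

$$\eta=|\kappa|+\big\|\delta^{-4}(\kappa F_3+q)(\delta u)\big\|.$$

Then $\eta\to0$, and $\eta>0$ because $f$ is not a square. We have $\Phi=J^2+\eta\Psi$ with

$$\bar\Psi=\kappa'\bar F_4+(\text{a harmonic polynomial of degree at most three}),\qquad\kappa'=\lim\kappa/\eta .$$

If $\kappa'=0$, then $\bar\Psi|_\Gamma$ is a nonzero trigonometric polynomial of degree at most three. It has at most six zeros, contradicting (4.2) and Lemma 3.3(ii).

Hence $\kappa'\ne0$. This forces $F_3=O(\delta)$, so $\bar F_3=0$. By (G3), $\bar\Psi|_\Gamma$ has degree exactly four, and thus at most eight zeros.

Now (4.2) shows that it has exactly eight, and that every polynomial $T$ in Lemma 3.3(ii) is real. Near each zero $u_i$ of $\bar\Psi|_\Gamma$ we therefore have

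$$\Phi=(1+\eta a)\rho_0^2+\eta\,\omega T^2,\qquad\rho_0=J+\eta e,\tag{4.4}$$

and the degrees of the polynomials $T$ add up to four. At a zero of $f$ we have $\rho_0=0$, so $0<\mu=\kappa+O(\eta\delta^2)$. Thus $\kappa'>0$.

Quadratic polynomials solve every Hermite interpolation problem with four conditions on $\Gamma$, and this persists under small perturbations. So there is a quadratic $E\in B[u]$ with $E-e\in(\rho_0,T)$ at every $u_i$. Put

$$\rho=y+\ell+\eta\,\delta^2E(x/\delta),\qquad G=\frac{f-\rho^2}{\eta}+C\rho^2 .$$

Then $G\in B[v]$ and

$$\bar G=\kappa'(y-|x|^2)-2y\bar E_2(x)+Cy^2 .$$

For large $C$, $G|_X$ satisfies (3.2). Its rescaling is

$$\delta^{-4}G|_X(\delta u)=\Psi-2EJ-\eta E^2+C(J+\eta E)^2.\tag{4.5}$$

Write $E-e=d_1\rho_0+d_2T$. By (4.4), near $u_i$ the function (4.5) is a quadratic form in $(\rho_0,T)$ whose matrix tends to

$$\begin{pmatrix}\bar a+C-2\bar d_1&-\bar d_2\\-\bar d_2&\bar\omega\end{pmatrix}.$$

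This matrix is positive definite for large $C$. On the rest of $\Gamma$, the limit of (4.5) is $\bar\Psi>0$. For large $|u|$, the function (4.5) satisfies the bound (3.4).

Increasing $C$ preserves these properties and makes the limit of (4.5) positive everywhere except at the $u_i$. Consequently $G|_X$ is nonnegative near $p$ and satisfies the hypotheses of Lemma 3.5.

The inward derivative of $\bar G$ at $p$ is $\kappa'>0$, so $G$ has a certificate at $p$. Away from $p$, the function $y$ is bounded below on $K$ by a positive constant. A further increase of $C$ therefore makes $p$ the only zero of $\bar G\ge0$ on $K$. Lemma 3.2 gives $G\in\mathcal M$, and $f=(1-C\eta)\rho^2+\eta G\in\mathcal M$.

All four cases lead to a contradiction. □

The next theorem shows that the hypotheses exclude only a null set.

**Theorem 4.2.** *For every $d\ge4$, conditions (G1)–(G3) hold for almost all admissible polynomials of degree $d$ in three variables.*

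*Proof.* We use the Noether–Lefschetz theorem [4]. Outside a countable union of proper algebraic sets of coefficients, the complex projective surface $g=0$ is nonsingular, and every curve on it is cut out by another surface. The excluded real polynomials form a null set.

For the remaining $g$, every curve on the surface has degree divisible by $d$, which gives (G1). Suppose that $0\ne f\in P(K)$ has infinitely many zeros on $X$. Its divisor, of degree $2d$, then contains a curve twice. So the divisor is twice a plane section, and $f$ is a square. This gives the finiteness in (G2).

It remains to treat the local conditions. Let $N$ be the dimension of the space of polynomials. The pairs $(g,p)$ with $p\in X$ form a set of dimension at most $N+2$. It suffices to show that the bad pairs form a semialgebraic set of dimension at most $N-1$.

In the coordinates (4.1), the equation $F_3=0$ imposes two conditions on the cubic terms of $g$. Given these terms, the quartic terms of $g$ in $x$ vary $F_4$ freely. The terms $y\,c(x)$, with $c$ a cubic form, leave $F_4$ fixed and add arbitrary multiples of $|x|^2$ to $F_5$.

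Failure of (G3) requires $F_3=0$ and two conditions on $F_4$. We may therefore assume that (G3) holds at $p$.

Suppose that $f\in P(K)$ is not semidefinite and that $f|_X$ vanishes to order at least four at $p$. Comparing Taylor terms gives $F_3=0$ and shows that $f$ is a positive multiple of $\alpha y^2+y-|x|^2$. So, up to a positive factor,

$$f|_X=\alpha|x|^4+F_4+F_5+O(|x|^6).$$

If (G2) fails at $p$, the quartic $\alpha|x|^4+F_4$ is a square or has a real zero $\xi$ with $|\xi|=1$. The first alternative confines $F_4$ to a set of dimension at most four, which is one more condition.

In the second alternative, $\xi$ is one of the finitely many critical points of $F_4$ on the unit circle, and nonnegativity forces $F_5(\xi)=0$. This is again one more condition. Thus the bad pairs have codimension at least three. □

As in regularized TLS, the constraint may act on a linear image of the variable.

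**Corollary 4.3.** *Let $g$ and $D$ be as in Theorem 4.1, and let $L\in\mathbb R^{3\times n}$ have rank three. If $f_1,f_2$ are quadratic and $f_2>0$ on $\{v:g(Lv)\le0\}$, then*

$$\inf_{g(Lv)\le0}\frac{f_1(v)}{f_2(v)}=\sup\big\{\alpha:\ f_1-\alpha f_2=s(v)+p(Lv),\ s\text{ a semidefinite quadratic},\ p\in M_D\big\}.$$

*The right side is an SDO problem with one block of order $n+1$ and two blocks whose orders depend only on $g$.*

*Proof.* Let $f$ be a quadratic that is nonnegative on the feasible set. Completing squares in the directions of $\ker L$ gives $f=s(v)+p(Lv)$, with $s$ semidefinite and $p\in P(K)\subset M_D$. The converse inequality is immediate. □

## 5. Higher Dimensions

In this section we show that Theorems 4.1 and 4.2 have no analogue for $n\ge4$.

Give $x$ weight two and $y$ weight three. We need a polynomial of weight twelve that is positive but is not a sum of squares, and we obtain it by Hilbert's method [6]. Let

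$$Q_*=(x^3-x)^2+(y^2-1)^2+\varepsilon_1(1-x^2)(1+y)(1+y-2x^2).$$

The last summand has weight eleven. It vanishes to second order at five of the six points $\{-1,0,1\}\times\{-1,1\}$, and it is positive at the sixth point $(0,1)$. Hence $Q_*\ge0$ for small $\varepsilon_1>0$.

If $Q_*$ were a sum of squares, the polynomials being squared would lie in the span of $1,x,x^2,x^3,y,xy,y^2$. On the six points, this span is annihilated by the second difference in $x$ followed by the first difference in $y$. Those polynomials vanish at five of the points, so they would also vanish at $(0,1)$. This is impossible.

Sums of squares of bounded degree form a closed cone. So for $0<\alpha\ll\beta\ll1$ the polynomial

$$Q_0=Q_*+\beta+\alpha x^3y^2=x^6+\alpha x^3y^2+y^4+Q_1$$

is not a sum of squares and satisfies $Q_0\ge c(1+x^6+y^4)$. Here $Q_1$ has weight less than twelve. Both properties persist under small changes of the coefficients of weight twelve.

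**Theorem 5.1.** *Let $n\ge4$ and let $d\ge8$ be even. There is a nonempty open set of admissible polynomials of degree $d$ for which, whatever $D$ is chosen, (2.1) is not exact for some TLS objective.*

*Proof.* Write $v=(x,y,z,w,s)$ with $s\in\mathbb R^{n-4}$. Put

$$H=x^6+\alpha x^3y^2+y^4+(z-xy-x^3y)^2+|s|^2+C|v|^d,$$

$$f_0=w-|v|^2,\qquad g_0=\varepsilon H-f_0 .$$

Choose $C$ large and then $\varepsilon>0$ small. Then $\nabla^2g_0\succeq c(1+|v|^{d-2})I$, so $g_0$ and all nearby polynomials of degree $d$ are admissible. On $\{g_0\le0\}$ we have $f_0\ge\varepsilon H$, so $f_0$ vanishes there only at the origin.

Let $g$ be near $g_0$, and let $f$ be a quadratic near $f_0$. Near the origin, $X$ is a graph over $(x,y,z,s)$, and $f|_X$ has positive definite Hessian in $(z,s)$. Minimizing locally over $(z,s)$ defines an analytic surface $S_{g,f}\subset X$, parametrized by $(x,y)$. Let $\varphi_{g,f}(x,y)$ be the restriction of $f$ to this surface.

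Write $O(j)$ for terms of degree at least $j$ in $(x,y)$. For the pair $(g_0,f_0)$ we have

$$z=xy+x^3y+O(6),\qquad w=x^2+y^2+O(4),\qquad\varphi=\varepsilon(x^6+\alpha x^3y^2+y^4)+O(8).$$

Let $\Theta_g(f,a,b)$ be the part of weight less than twelve of the Taylor series of $\varphi_{g,f}(x+a,y+bx)$. Then $\Theta_{g_0}(f_0,0,0)=0$. We claim that the derivative of $\Theta_{g_0}$ at this point is onto.

The derivative in the direction of a quadratic is given by the restriction of that quadratic to $S_{g_0,f_0}$. Modulo weight twelve and higher, the quadratics $z^2$, $z-xy$, $zw$ and $w^2$ give

$$x^2y^2,\qquad x^3y,\qquad x^3y+xy^3,\qquad x^4+2x^2y^2 .$$

The derivatives in $a$ and $b$ are $\varepsilon(6x^5+3\alpha x^2y^2)$ and $\varepsilon(4xy^3+2\alpha x^4y)$. Since $\alpha\ne0$, the image contains every monomial of degree at least four and weight less than twelve. The quadratics $xz,yz,xw,yw$ then supply the cubic monomials, and the polynomials in $x,y$ of degree at most two supply the rest. This proves the claim.

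By the implicit function theorem, for $g$ near $g_0$ and small $t\ge0$ there is $(f_t,a_t,b_t)$ near $(f_0,0,0)$, continuous in $(g,t)$, such that

$$\Theta_g(f_t,a_t,b_t)=\varepsilon t^{12}Q_1(x/t^2,y/t^3).$$

Put $\psi_t(x,y)=\varphi_{g,f_t}(x+a_t,y+b_tx)$. Its part of weight twelve is close to $\varepsilon(x^6+\alpha x^3y^2+y^4)$, and its terms of higher weight are $O\big((x^6+y^4)^{13/12}\big)$. Hence $\psi_t\ge0$ on a fixed neighbourhood of the origin.

Near the origin, $f_t$ increases with $w$, so $f_t\ge0$ on that part of $K$. On the rest of $K$, $f_t>0$ because $f_t$ is close to $f_0$. Thus $f_t\in P(K)$. Moreover, as $t\to0$,

$$\varepsilon^{-1}t^{-12}\psi_t(t^2x,t^3y)\longrightarrow Q_g .$$

Here $Q_g$ differs from $Q_0$ only by a small change in weight twelve, so it is not a sum of squares.

Suppose that all $f_t$ lie in one $M_D$, say $f_t=\sigma_0+\sigma_1\nu$. Then $0\le\sigma_0\le f_t$ on $K$, so the coefficients of $\sigma_0$ are bounded. Restricting to $S_{g,f_t}$ gives $\psi_t=\sum_jr_{j,t}^2$. The number of squares is bounded, and the $r_{j,t}$ are uniformly bounded and holomorphic on a fixed neighbourhood of the origin.

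On the unit square, $t^{-6}r_{j,t}(t^2x,t^3y)$ is bounded and equals a polynomial of weight at most six plus $O(t)$. Along a subsequence these functions converge to polynomials. Then $Q_g$ is a sum of squares, which is a contradiction.

So no $M_D$ contains $P(K)$, and Theorem 2.1 completes the proof. □

## 6. Conclusions

In three variables, the quadratic constraint of [12] can be replaced by almost any admissible polynomial constraint of degree at least four. A single SDO relaxation then solves every quadratic fractional problem over the feasible set. From four variables on, the moment hierarchy has no such order for an open set of constraints of each even degree at least eight.

The results have three limitations. Theorem 4.1 gives no estimate for the order $D$. It says nothing about constraints that violate (G1)–(G3). Theorem 5.1 concerns the relaxations (2.1) and does not exclude other SDO formulations.
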